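\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\scO}{\mathcal{O}}
\newcommand{\scH}{\mathcal{H}}
\newcommand{\lab}{\textsc{label}}
\newcommand{\seed}{\textsc{seed}}
\newcommand{\nil}{\textsc{nil}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\lin}{\operatorname{span}}

\title{Counting Classifiers with Strong Convex Hull Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many classifiers with margin a finite point set can carry. For $m\ge3$, a set of $n$ points in $\R^m$ can have $\Theta(n^{mk(k-1)/2})$ partitions into $k$ pairwise linearly separable classes, whereas under a fixed SVM margin the number of partitions does not grow with $n$. The \emph{strong convex hull margin} of Bressan et al., which measures each class in a seminorm of its own, lies between these two assumptions. We prove that, for all fixed $m,k\ge2$ and $\gamma>0$, the maximum number of $k$-class classifiers with strong convex hull margin $\gamma$ is
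\[
\Theta\big(n^{\lfloor (k-1)m/2\rfloor}\big).
\]
The exponent is the same for every $\gamma$, and the leading constant is at most polynomial in $1/\gamma$. It follows that $\lfloor (k-1)m/2\rfloor\log_2 n\pm\scO(1)$ equivalence queries are necessary and sufficient to learn such a classifier deterministically. Combined with a recent theorem on the star number, our count also shows that the label complexity of the binary case is $\lfloor m/2\rfloor\log_2 n\pm\scO(1)$. A bounded number of seed queries changes only the additive term.
\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns the size of the hypothesis space in margin-based active learning. A learner receives a set $X$ of $n$ points in $\R^m$ and must recover a hidden classifier $h:X\to[k]$ by asking questions about it. The number of classifiers allowed on $X$ measures how much information the learner has to acquire. For the two classical geometric assumptions this number is well understood. If the classes are only required to be pairwise linearly separable, its maximum is $\Theta(n^m)$ for $k=2$~\cite{Cover}, and $\Theta(n^{mk(k-1)/2})$ for all $k$ when $m\ge3$~\cite{AlonOnn}. If the classes have a fixed SVM margin, each of them is a union of cells of a grid of bounded size, so the number is bounded independently of $n$.

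Bressan, Cesa-Bianchi, Lattanzi, Paudice and Thiessen~\cite{BCLPT} introduced an intermediate assumption, the \emph{strong convex hull margin}. It asks that the convex hull of each class be farther from the other hulls than $\gamma$ times its own diameter, in a seminorm that may depend on the class. For fixed $m,k,\gamma$ they learn $h$ with $\scO(\log n)$ \lab\ queries and $\scO(1)$ \seed\ queries. Their lower bound does not grow with $n$, and so does not say whether this margin is closer to SVM margin or to bare separability.

A planar example shows that the number of classifiers can grow with $n$. Take the points $(R^t,R^{-t})$ for $t\in[n]$, with $R>1$, and cut the sequence anywhere. Measure the prefix by the first coordinate and the suffix by the second. Both classes then have margin $R-1$, so the plane supports linearly many classifiers with a margin as large as we like. Without a margin it supports quadratically many. We therefore ask:
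\begin{quote}
How many $k$-class classifiers with strong convex hull margin $\gamma$ can a set of $n$ points in $\R^m$ have?
\end{quote}
Let $N(n,m,k,\gamma)$ be the maximum over all sets of at most $n$ points, and put
\[
\beta=\beta_k=\Big\lfloor\frac{(k-1)m}{2}\Big\rfloor .
\]
Our main result determines $N$ up to a factor that does not depend on $n$.

\begin{theorem}\label{thm:count}
For all $m,k\ge2$ there is $c=c(m,k)$ such that, for all $\gamma>0$ and $n\ge\beta$,
\[
\Big(\frac n\beta\Big)^{\beta}\;\le\; N(n,m,k,\gamma)\;\le\;\Big(2+\frac1\gamma\Big)^{c}\,n^{\beta}.
\]
For fixed $m,k,\gamma$, the maximum is also $\Theta(n^\beta)$ under the weaker convex hull margin of~\cite{BCLP21}.
\end{theorem}

Thus for $m\ge3$, up to rounding the exponent, the margin replaces the number of separable partitions by its $k$-th root. The value of the margin has no effect on the exponent. Any $\gamma\ge n^{-o(1)}$ already gives $n^{\beta+o(1)}$ classifiers, and no $\gamma$, however large, gives fewer. It does matter that \emph{every} class has a margin. In the one-sided binary setting of~\cite{BCLPT} the count returns to $\Theta(n^m)$; see Appendix~\ref{apx:oneside} and Table~\ref{tab:counts}.

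\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Assumption & Maximum number of classifiers & Source\\
\midrule
pairwise separable, $m\ge3$ & $\Theta(n^{mk(k-1)/2})$ & \cite{AlonOnn}\\
$k=2$, one class has strong convex hull margin & $\Theta(n^m)$ & \cite{Cover}, Appendix~\ref{apx:oneside}\\
all classes have strong convex hull margin & $\Theta(n^{\lfloor (k-1)m/2\rfloor})$ & Theorem~\ref{thm:count}\\
SVM margin & $\Theta(1)$ & folklore\\
\bottomrule
\end{tabular}
\caption{Growth in $n$ for fixed $m,k\ge2$ and a fixed margin.}
\label{tab:counts}
\end{table}

The upper bound is proved in two phases. The first phase fixes the labels of a sample of bounded size. These labels may split the classes into two groups, a case we handle by induction. Otherwise they reveal a basis of directions, along each of which some class is comparable in length to $X$. This leaves at most $(k-1)m$ unknown directions over all the classes, and one point suffices to describe each of them. The second phase uses order shattering to arrange that each of these points is contested between two classes. Whichever of the two is decoded first reveals the point to the other, so only half of the points have to be named. For the lower bound we construct $\beta$ independent copies of the planar example.

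Theorem~\ref{thm:count} gives query bounds that are tight up to an additive constant. In the next two statements $m,k\ge2$ and $\gamma>0$ are fixed and known to the learner, and the target has strong convex hull margin $\gamma$.

\begin{theorem}\label{thm:eq}
The target can be learned deterministically with $\beta\log_2 n+\scO(1)$ equivalence queries in time $\scO(n^{\beta+5})$. Every deterministic algorithm needs $\beta\log_2 n-\scO(1)$ equivalence queries in the worst case.
\end{theorem}

\begin{theorem}\label{thm:label}
\emph{(a)} For every $n\ge\beta$ there are a set of at most $n$ points, a distribution over targets, and a \seed\ oracle with the following property. If a randomized algorithm always returns the target, and makes $Q_{\lab}$ \lab\ queries and $Q_{\seed}$ \seed\ queries, then
\[
\E[Q_{\lab}]+\log_2(m+1)\,\E[Q_{\seed}]\;\ge\;\beta\log_2\frac n\beta .
\]
\emph{(b)} For $k=2$, the target can be learned deterministically with $\lfloor m/2\rfloor\log_2 n+\scO(1)$ \lab\ queries.
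\end{theorem}

By part (a), the factor $\log n$ in the bounds of~\cite{BCLPT} is needed for every value of $\gamma$. Part (b) combines Theorem~\ref{thm:count} with a theorem of Zhou, Rong and Lin~\cite{ZRL}, which we use nowhere else. We do not know whether $(\beta+o(1))\log_2 n$ labels suffice when $k\ge3$. Our upper bounds address the growth in $n$. They do not replace the algorithms of~\cite{BCLPT}, whose cost is polynomial in $m$ and which need no knowledge of $\gamma$.

\subsection{Preliminaries and notation}\label{sub:prelim}
A classifier on a finite set $X\subset\R^m$ is a map $h:X\to[k]$. Its classes $C_i=h^{-1}(i)$ may be empty. The query $\lab(x)$ reveals $h(x)$. For $U\subseteq X$, the query $\seed(U,i)$ yields a point of $U\cap C_i$ chosen by the oracle, or \nil\ if there is none. An equivalence query proposes any map $X\to[k]$. It is answered by a confirmation, or by a mislabeled point together with its true label. Running times count arithmetic operations on real numbers.

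Sums, differences and multiples of sets are taken in the Minkowski sense. For a pseudometric $d$, we write $\phi_d(C)$ for the diameter of $C$.

\begin{definition}[\cite{BCLPT}]\label{def:margin}
A classifier has \emph{strong convex hull margin} $\gamma$ if each nonempty class $C_i$ admits a pseudometric $d_i$, induced by a seminorm, with $d_i(\conv C_i,\conv C_j)>\gamma\,\phi_{d_i}(C_i)$ for every other nonempty class $C_j$.
\end{definition}

The convex hull margin of~\cite{BCLP21} is obtained by replacing $\conv C_j$ with $C_j$. The exponent in our upper bound relies only on the following consequence of either margin.

\begin{definition}
A classifier on $X$ is \emph{$\gamma$-closed} if $X\cap\big(C_i+\gamma\conv(C_i-C_i)\big)=C_i$ for every nonempty class $C_i$.
\end{definition}

Indeed, every point of $C_i+\gamma\conv(C_i-C_i)$ is within $d_i$-distance $\gamma\,\phi_{d_i}(C_i)$ of $C_i$. Both the margin and closedness are preserved when we decrease $\gamma$ or restrict the classifier to a subset of $X$.

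A \emph{box} is a set $\{a+\sum_{j=1}^s\lambda_jv_j:\lambda_j\in I_j\}$, where $0\le s\le m$, the vectors $v_j$ are linearly independent, and the $I_j$ are compact intervals. Every box is an intersection of $2m$ closed halfspaces. The box is \emph{fine} for a set $C$ if every $v_j$ belongs to $C-C$ and every $I_j$ has length at most $\gamma/m$.

\begin{lemma}\label{lem:fine}
Let $h$ be $\gamma$-closed on $X$, and let $P$ be a box that is fine for $C_i$. Then either all points of $X\cap P$ have label $i$, or none does.
\end{lemma}
\begin{proof}
Two points of $P$ differ by $\sum_j\mu_jv_j$ with $\sum_j|\mu_j|\le\gamma$. This vector lies in $\gamma\conv(C_i-C_i)$, because $\conv(C_i-C_i)$ is convex, symmetric, and contains every $v_j$.
\end{proof}

A \emph{spanner} of a finite set $V$ of vectors is a basis of $\lin V$, contained in $V$, in which all members of $V$ have coordinates in $[-1,1]$. Spanners always exist. A basis in $V$ of maximum absolute determinant is one, by Cramer's rule; see~\cite{AK}.

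\medskip\noindent\textbf{Remarks.} Every labeling of the $m+1$ vertices of a simplex has arbitrarily large margin, since the indicator of each class extends to an affine function. For $k=2$ the VC dimension is therefore $m+1$, the same as for halfspaces. So Theorem~\ref{thm:count} cannot be obtained from the Sauer--Shelah bound.

\section{Related work}\label{sec:related}
Cover~\cite{Cover} counted linear dichotomies. Alon and Onn~\cite{AlonOnn} found the maximum number of partitions with pairwise disjoint convex hulls, up to a constant factor, for all fixed $m$ and $k$. Their upper bounds apply to our classifiers, with exponent $mk(k-1)/2$ for $m\ge3$ and $6k-12$ for $m=2$, $k\ge3$. We know of no earlier work that counts classifiers under either convex hull margin.

These margins were developed for active learning in~\cite{BCLP21,BCLPT,BCLP24}. The label bounds there have the form $A\log n$. The coefficient $A$ is exponential in $m$ in~\cite{BCLP21}, and is $\scO(k!\,k^2m^2)$ with the help of seeds in~\cite{BCLPT}. Inferring labels by slightly inflating a labeled sample is an idea of~\cite{BCLP21}, and Lemmas~\ref{lem:fine} and~\ref{lem:core} are simple versions of it. The same paper separates class-dependent margins from SVM margin with two classes measured along perpendicular axes, which is also the mechanism of our planar example. Independent thresholds appear in the lower bound of~\cite{BCLPT}, on chains whose length is limited by $\gamma$. Our chains have unbounded length for every $\gamma$.

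For a binary class of VC dimension $d$, Kontonis, Ma and Tzamos~\cite{KMT} label any pool with $\scO(d\log n)$ yes/no region queries. With labels alone, logarithmic complexity is governed by the star number~\cite{HY}. A recent preprint of Zhou, Rong and Lin~\cite{ZRL} shows that a class $\scH$ of bounded star number can be learned with $\log_2|\scH|+\scO(1)$ labels. Like Littlestone's Halving algorithm~\cite{Littlestone}, this reduces a query bound to a counting problem, and Theorem~\ref{thm:count} solves that problem for our classifiers.

The proofs borrow several combinatorial ideas. Our signatures are a multiclass form of the order-shattered sets of Anstee, R\'onyai and Sali~\cite{ARS}. The induction over pairs of labels in Lemma~\ref{lem:sig} is standard in multivalued Sauer lemmas~\cite{HL,FS}. Keeping the smaller of an ascending and a descending set is modeled on Seidel's proof of the asymptotic upper bound theorem for polytopes~\cite{Seidel}. Recursing on an $\epsilon$-net of constant size is a common technique in computational geometry~\cite{HW}. Condition (L2) in Section~\ref{sec:lb} is the condition used to define the order dimension of a graph, as in Schnyder's theorem~\cite{Schnyder}.

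\section{Upper Bounds}\label{sec:ub}
We prove the upper bounds of Theorem~\ref{thm:count}, and then derive those of Theorems~\ref{thm:eq} and~\ref{thm:label}. Throughout, $m\ge2$ and, without loss of generality, $\gamma\le1/2$. We treat two cases at once.
\begin{itemize}
\item In the \emph{closed case}, a classifier is \emph{admissible} if it is $\gamma$-closed. A quantity is \emph{bounded} if it is at most some function of $m,k,\gamma$.
\item In the \emph{strong case}, a classifier is \emph{admissible} if it has strong convex hull margin $\gamma$. A quantity is \emph{bounded} if it is at most $\gamma^{-c}$ for some $c=c(m,k)$.
\end{itemize}
Let $N_k(n)$ be the maximum number of admissible $k$-class classifiers on at most $n$ points. We must show that $N_k(n)\le An^{\beta_k}$ for all $n\ge1$, with $A$ bounded. We use induction on $k$, starting from $N_1(n)=1$. So fix $k\ge2$ and assume the claim for fewer classes.

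If $t$ is bounded then so is $N_k(t)$. In the closed case this follows from $N_k(t)\le k^t$. In the strong case a classifier is determined by one linear dichotomy for each pair of labels, so $N_k(t)\le(t+1)^{\scO(mk^2)}$.

\subsection{The First Phase: Anchoring the Classes}\label{sub:anchor}
Fix a nonempty set $X$ of at most $n$ points. Let $L=\lin(X-X)$ and $r=\dim L\le m$. Take a spanner $w_1,\ldots,w_r$ of $X-X$, and put
\[
P_X=\Big\{\sum_j\lambda_jw_j:|\lambda_j|\le1\Big\},\qquad \delta=\frac1{2m(k+1)} .
\]
In the affine coordinates given by the $w_j$, each coordinate varies by at most $1$ over $X$. We can therefore partition $X$ into at most $\delta^{-m}$ nonempty \emph{cells}, so that any two points of a cell differ by a vector of $\delta P_X$.

The following lemma, proved in Appendix~\ref{apx:net}, provides the sample whose labels we will fix.

\begin{lemma}\label{lem:net}
There is a bounded $A_1$ with the following property. For every $\epsilon\in(0,1)$ there is a set $Y\subseteq X$ that meets every cell, has size at most $A_1\epsilon^{-1}\ln(2/\epsilon)$, and is such that, for every $g:Y\to[k]$, the admissible extensions of $g$ to $X$ all agree outside a set of at most $\epsilon n$ points.
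\end{lemma}

Let $Y\subseteq X$ meet every cell. Given $g:Y\to[k]$, write $Y_i=g^{-1}(i)$. Form a graph on $[k]$ by joining $i$ and $j$ whenever some cell meets both $Y_i$ and $Y_j$. We call $g$ \emph{connected} if this graph is connected. In that case every $Y_i$ is nonempty. We first show that the other labelings are few.

\begin{lemma}\label{lem:disc}
At most $A_2|Y|^{\beta_k-1}$ admissible classifiers on $Y$ are disconnected, where $A_2$ is bounded and does not depend on $Y$.
\end{lemma}
\begin{proof}
Fix a set $Y^*\subseteq Y$ with exactly one point in each cell. If $g$ is disconnected, then $[k]$ splits into nonempty sets $I$ and $J$ such that no cell receives labels from both. The set $I$ and the restriction $g|_{Y^*}$ therefore determine $g^{-1}(I)$ and $g^{-1}(J)$. On these two sets $g$ is admissible, with $|I|$ and $|J|$ classes respectively. Hence the number of choices for $g$ is at most
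\[
2^k\,N_k(|Y^*|)\max_{1\le j<k}N_j(|Y|)\,N_{k-j}(|Y|).
\]
The factor $2^kN_k(|Y^*|)$ is bounded. The claim now follows from the induction hypothesis, since $m\ge2$ gives $\beta_j+\beta_{k-j}\le\lfloor(k-2)m/2\rfloor\le\beta_k-1$.
\end{proof}

A connected labeling provides a well-conditioned basis made of differences within classes.

\begin{lemma}\label{lem:anchor}
If $g$ is connected, then $L$ has a basis $U$, partitioned into sets $U_i\subseteq Y_i-Y_i$ for $i\in[k]$, in which every vector of $X-X$ has coordinates of absolute value at most $2mk$.
\end{lemma}
\begin{proof}
Let $\Delta=\bigcup_i(Y_i-Y_i)$ and $K=\conv\Delta$. Given $x,x'\in X$, choose points $y,y'\in Y$ in their cells, and a simple path from $g(y)$ to $g(y')$ in the graph of $g$. Following this path, we can move from $x$ to $x'$ with at most $k$ steps inside sets $Y_i$ and at most $k+1$ steps inside cells. Thus
\[
X-X\subseteq kK+(k+1)\delta P_X .
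\]
The right-hand side is convex and symmetric, and it contains each $w_j$. Hence $P_X\subseteq mkK+\frac12P_X$. Comparing support functions gives $P_X\subseteq2mkK$, and so $X-X\subseteq 2mkK$. In particular $\Delta$ spans $L$.

Let $U$ be a spanner of $\Delta$. Every vector of $K$ has $U$-coordinates in $[-1,1]$, which gives the required bound. Finally, assign each $u\in U$ to one index $i$ with $u\in Y_i-Y_i$.
\end{proof}

\subsection{The Second Phase: Counting Extensions via Signatures}\label{sub:sig}
Fix a connected $g$, and let $\scH_g$ be the set of its admissible extensions to $X$. We assume that $\scH_g$ is nonempty. Take $U_1,\ldots,U_k$ from Lemma~\ref{lem:anchor}, pick a point $a_i\in Y_i$ for each $i$, and put $r_i=r-|U_i|$. We think of $r_i$ as the number of directions in which the size of class $i$ is still unknown. Since $\sum_i|U_i|=r$,
\begin{equation}\label{eq:budget}
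\sum_{i=1}^k r_i=(k-1)r\le(k-1)m\le2\beta+1 .
\end{equation}

Fix any linear order on $X$. We count the following objects in place of the classifiers.

\begin{definition}\label{def:sig}
Let $\scH\subseteq[k]^X$ be nonempty. A \emph{signature} of $\scH$ is a pair $(S,\pi)$, where $S\subseteq X$ and $\pi$ assigns to each $x\in S$ a set $\pi(x)$ of two labels, with the following property. For every $x\in S$, and every choice of labels $\sigma(y)\in\pi(y)$ for $y\in S\setminus\{x\}$, there are $h,h'\in\scH$ such that:
\begin{enumerate}
\item[(i)] both $h$ and $h'$ equal $\sigma$ on $S\setminus\{x\}$;
\item[(ii)] $h$ and $h'$ agree on all points of $X$ that precede $x$;
\item[(iii)] $\{h(x),h'(x)\}=\pi(x)$.
\end{enumerate}
\end{definition}

In particular, every labeling of $S$ that is allowed by $\pi$ is realized by a member of $\scH$. The next lemma is proved in Appendix~\ref{apx:sig}.

\begin{lemma}\label{lem:sig}
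Every nonempty $\scH\subseteq[k]^X$ has at least $|\scH|$ signatures.
\end{lemma}

For a signature $(S,\pi)$ let $S_i=\{x\in S:i\in\pi(x)\}$. Each point of $S$ belongs to exactly two of these sets. The set $S_i$ may have more than $r_i$ points. However, condition (ii) ensures that $r_i$ of them determine the rest, up to a bounded number of candidates.

\begin{lemma}\label{lem:first}
One can assign to each $i\in[k]$ and each $B\subseteq X$ with $|B|\le r_i$ a set $F_i(B)\subseteq X$ of bounded size, so that the following holds. For every signature $(S,\pi)$ of $\scH_g$ and every $i$, there is $B_i\subseteq S_i$ with $|B_i|\le r_i$ and $S_i\subseteq F_i(B_i)$.
\end{lemma}
\begin{proof}
Let $\Lambda=2mk(m+1)$. Given $i$ and $B$, let $v_1,\ldots,v_s$ list the vectors of $U_i$ and the vectors $b-a_i$ for $b\in B$. If they are linearly dependent, put $F_i(B)=\emptyset$. Otherwise consider the box
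\[
P_i(B)=\Big\{a_i+\sum_{j=1}^s\lambda_jv_j:|\lambda_j|\le\Lambda\Big\}.
\]
Subdivide it into at most $\lceil2\Lambda m/\gamma\rceil^m$ boxes that are fine for $Y_i\cup B$. Let $F_i(B)$ consist of $B$ together with the first point of $X$ in each of these boxes that meets $X$. This set has bounded size.

Now let $(S,\pi)$ be a signature. Project the vectors $x-a_i$, for $x\in S_i$, to the quotient $L/\lin U_i$, which has dimension $r_i$. Take a spanner of the projections, and let $B_i\subseteq S_i$ contain one point for each vector of the spanner. Then $|B_i|\le r_i$, and the vectors $v_j$ associated with $B_i$ are independent. For each $x\in S_i$ there are coefficients $\lambda_b\in[-1,1]$ with
\[
x-a_i-\sum_{b\in B_i}\lambda_b(b-a_i)\in\lin U_i .
\]
By Lemma~\ref{lem:anchor}, the $U$-coordinates of this vector have absolute value at most $(m+1)\cdot2mk=\Lambda$. Hence $S_i\subseteq P_i(B_i)$.

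Take $x\in S_i\setminus B_i$. Let $P$ be a box of the subdivision that contains $x$, and let $y$ be the first point of $X\cap P$. It remains to show that $y=x$. Suppose instead that $y$ precedes $x$. Apply Definition~\ref{def:sig} at $x$, with any $\sigma$ that equals $i$ on $S_i\setminus\{x\}$. The resulting classifiers $h$ and $h'$ both give label $i$ to all of $Y_i\cup B_i$. So $P$ is fine for the $i$-th class of each. By Lemma~\ref{lem:fine} and condition (ii),
\[
h(x)=i\iff h(y)=i\iff h'(y)=i\iff h'(x)=i .
\]
This contradicts (iii), according to which exactly one of $h(x)$ and $h'(x)$ equals $i$.
\end{proof}

Naming all the sets $B_i$ would cost up to $(k-1)m$ points. We now show that half as many suffice.

\begin{lemma}\label{lem:conn}
If $g$ is connected, then $|\scH_g|\le A_3n^{\beta}$, where $A_3$ is bounded and does not depend on $Y$ or $g$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:sig} it suffices to count the signatures of $\scH_g$. Let $(S,\pi)$ be one, and take $B_1,\ldots,B_k$ from Lemma~\ref{lem:first}. Consider the pairs $(i,b)$ with $b\in B_i$. Writing $\pi(b)=\{i,j\}$, call such a pair \emph{ascending} if $j>i$ and \emph{descending} if $j<i$. By~\eqref{eq:budget}, one of the two types has at most $\beta$ pairs.

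Suppose it is the ascending type, and let $W_0$ be the set of points that occur in ascending pairs. For $i=1,\ldots,k$ define
\[
W_i=W_{i-1}\cup\bigcup\big\{F_i(B):B\subseteq W_{i-1},\ |B|\le r_i\big\}.
\]
These sets depend on the signature only through $W_0$. Each step adds at most $(|W_{i-1}|+1)^m$ sets of bounded size, so $|W_k|$ is bounded.

We claim that $S_1\cup\dots\cup S_i\subseteq W_i$ for every $i$. Assume this for $i-1$, and let $b\in B_i$. If $(i,b)$ is ascending then $b\in W_0$. If it is descending then $b\in S_j$ for some $j<i$. In both cases $b\in W_{i-1}$. Hence $S_i\subseteq F_i(B_i)\subseteq W_i$, which proves the claim and shows that $S\subseteq W_k$.

If instead there are at most $\beta$ descending pairs, the same argument applies with the labels processed in the order $k,\ldots,1$. Therefore every signature is supported in one of at most $2(n+1)^\beta$ sets $W$, each of bounded size.

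It remains to check that each such $W$ supports a bounded number of signatures. In the closed case the estimate $k^{2|W|}$ suffices. In the strong case, the points with $\pi(x)=\{i,j\}$ can be divided between classes $i$ and $j$ in every possible way, always with disjoint convex hulls. By Radon's theorem there are at most $m+1$ such points. Thus $|S|\le(m+1)k^2$, and $W$ supports at most $(k^2|W|+1)^{(m+1)k^2}$ signatures.
\end{proof}

\subsection{Wrap-Up}\label{sub:wrap}
\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:count}]
For $\epsilon\in(0,1)$ let $t=\lceil A_1\epsilon^{-1}\ln(2/\epsilon)\rceil$. The quantity $A_2t^{\beta-1}\epsilon^\beta$ is at most a bounded factor times $\epsilon\ln^{\beta-1}(2/\epsilon)$. We can therefore fix $\epsilon$ so that $1/\epsilon$ is bounded and
\begin{equation}\label{eq:eps}
A_2\,t^{\beta-1}\epsilon^\beta\le\tfrac12 .
\end{equation}
Then $t$ and $N_k(t)$ are bounded as well.

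Let $n\ge1/\epsilon$ and $1\le|X|\le n$. Take $Y$ from Lemma~\ref{lem:net}, and group the admissible classifiers on $X$ by their restriction $g$ to $Y$. At most $N_k(t)$ restrictions are connected, and Lemma~\ref{lem:conn} applies to each. At most $A_2t^{\beta-1}$ restrictions are disconnected, by Lemma~\ref{lem:disc}. By Lemma~\ref{lem:net}, the extensions of a given $g$ are determined by their restrictions to one set of at most $\epsilon n$ points, and these restrictions are admissible. Altogether,
\[
N_k(n)\le N_k(t)A_3\,n^\beta+A_2\,t^{\beta-1}N_k(\lfloor\epsilon n\rfloor).
\]
Put $A=\max\{N_k(\lceil1/\epsilon\rceil),\,2N_k(t)A_3\}$, which is bounded. The inequality $N_k(n)\le An^\beta$ holds trivially for $1\le n<1/\epsilon$. For larger $n$ it follows by induction on $n$, since by~\eqref{eq:eps} each term on the right is at most $An^\beta/2$.

This completes the induction on $k$. The strong case gives the displayed upper bound of Theorem~\ref{thm:count}. The closed case gives the upper bound for the convex hull margin.
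\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:eq}]
We list all $\gamma$-closed classifiers on $X$, adding one point at a time. At each step we extend every classifier on the current list in all $k$ ways, and keep the extensions that are $\gamma$-closed. No classifier is missed, because closedness passes to restrictions. By the closed case above, each list has size $\scO(n^\beta)$.

Testing closedness takes at most $n^2$ tests of the form $y-x\in\gamma\conv(C_i-C_i)$. By separation, each is a linear program in $\scO(m)$ variables with $\scO(n^2)$ constraints, and takes time $\scO(n^2)$ for fixed $m$~\cite{Megiddo}. The final list is thus built in time $\scO(n^{\beta+5})$.

We then run Halving~\cite{Littlestone}, proposing at each point the most frequent label among the surviving classifiers. The true label of a counterexample is shared by at most half of them. So there are at most $\beta\log_2n+\scO(1)$ queries, each computed in time $\scO(n^{\beta+1})$.
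\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:label}(b)]
The \emph{star number} of a binary class $\scH$ is the largest $s$ for which there are points $x_1,\ldots,x_s$ and classifiers $h_0,\ldots,h_s\in\scH$ such that, among these points, each $h_j$ with $j\ge1$ differs from $h_0$ exactly at $x_j$~\cite{HY}. We use the theorem of~\cite{ZRL} for the uniform prior: \emph{for each $s$ there is a constant $c_s$ such that every binary class $\scH$ on a finite set, with star number at most $s$, can be learned exactly by a decision tree of label queries of depth at most $\log_2|\scH|+c_s$.}

Let $\scH$ consist of the binary classifiers on $X$ with strong convex hull margin $\gamma$. Appendix~\ref{apx:core} shows that its star number is at most $4m+2\lceil m/\gamma\rceil^m$. Theorem~\ref{thm:count} gives $\log_2|\scH|\le\lfloor m/2\rfloor\log_2n+\scO(1)$, and the claim follows.
\end{proof}

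\section{Lower Bounds}\label{sec:lb}
All our lower bounds come from one construction, which works for every $\gamma>0$. Each class is cut out by upper thresholds on the $m$ coordinates. We pair up $2\beta$ of these thresholds, and place along each pair a chain of points that can be cut anywhere. The main task is to keep every chain away from the $k-2$ classes that do not take part in it.

\medskip\noindent\textbf{Set-up.}
A \emph{slot} is a pair $(i,c)\in[k]\times[m]$. A \emph{scheme} consists of linear orders $<_1,\ldots,<_m$ on $[k]$ and a set of \emph{links}, each joining one slot to another, such that:
\begin{enumerate}
\item[(L1)] if a link joins $(i,c)$ to $(j,c')$, then $i<_cj$ and $j<_{c'}i$;
\item[(L2)] for such a link, every label $l\notin\{i,j\}$ is below both $i$ and $j$ in some order;
\item[(L3)] no slot belongs to two links;
\item[(L4)] for all distinct labels $l$ and $i$, some order has $l$ below $i$.
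\end{enumerate}
By (L1), the two slots of a link have different labels and different coordinates.

\medskip\noindent\textbf{Schemes for $k=2$ and $k=3$.}
For $k=2$, let $1<_c2$ when $c$ is odd and $2<_c1$ when $c$ is even. Join $(1,2a-1)$ to $(2,2a)$ for $1\le a\le\lfloor m/2\rfloor$. This is a scheme with $\beta_2$ links.

For $k=3$, divide the $m\ge2$ coordinates into groups of size two or three. On a group $\{c,c'\}$ use
\begin{gather*}
1<_c2<_c3,\qquad 3<_{c'}2<_{c'}1,\\
\text{with links}\quad (1,c)\text{--}(2,c'),\quad (2,c)\text{--}(3,c').
\end{gather*}
On a group $\{c,c',c''\}$ use
\begin{gather*}
3<_c2<_c1,\qquad 1<_{c'}3<_{c'}2,\qquad 2<_{c''}1<_{c''}3,\\
\text{with links}\quad (2,c)\text{--}(1,c'),\quad (3,c')\text{--}(2,c''),\quad (1,c'')\text{--}(3,c).
\end{gather*}
For each link, the label it omits is at the bottom of one of the orders, which gives (L2). The other conditions hold by inspection. The total number of links is $m=\beta_3$.

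\medskip\noindent\textbf{Extension to all $k$.}
Given a scheme on $k$ labels, we build one on $k+2$ labels with $m$ more links. Since $\beta_{k+2}=\beta_k+m$, this yields a scheme with $\beta_k$ links for every $k\ge2$.

Pick a label $a$ and replace it by a block of three new labels. In each order $<_c$ the block occupies the position of $a$, and is ordered internally as in the scheme for three labels. Let $a_c$ be the top label of the block in $<_c$. Keep the old links, replacing each slot $(a,c)$ by $(a_c,c)$. Add the $m$ links of the three-label scheme inside the block.

Conditions (L1) and (L4) are inherited from the two schemes. By (L1), no link inside the block uses a slot $(a_c,c)$, so (L3) holds. For (L2) there are three kinds of links.
\begin{itemize}
\item For an old link that did not involve $a$, the order that worked for $a$ works for the whole block. Nothing changes for the other labels.
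\item For an old link that now joins $(a_c,c)$ to $(j,c')$, the labels outside the block are handled by the same orders as before. The other two labels of the block are below $a_c$ in $<_c$, and $a_c<_cj$.
\item For a link inside the block, the third label of the block is handled by the three-label scheme. Each label outside the block is below the whole block in some order, by (L4) for the old scheme.
\end{itemize}

\medskip\noindent\textbf{Counting bound.}
Fix a scheme with $\beta$ links, and let $\ell=\lfloor n/\beta\rfloor\ge1$. Let $\rho_b(i)\in[k]$ be the rank of $i$ in $<_b$, counted from the bottom. For a link $\lambda$ joining $(i,c)$ to $(j,c')$ and for $t\in[\ell]$, define $z^{\lambda,t}\in\Z^m$ by
\[
z^{\lambda,t}_b=(\ell+1)\min\{\rho_b(i),\rho_b(j)\}+
\begin{cases}
t&\text{if }b=c,\\
\ell+1-t&\text{if }b=c',\\
0&\text{otherwise.}
\end{cases}
\]
Now choose a cut $\tau_\lambda\in\{0,\ldots,\ell\}$ for every link. For the link above, give its slots the offsets $o(i,c)=\tau_\lambda$ and $o(j,c')=\ell-\tau_\lambda$. Give unused slots the offset $0$. This is well defined by (L3). The threshold vector $\theta^l\in\Z^m$ of a label $l$ is
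\[
\theta^l_b=(\ell+1)\rho_b(l)+o(l,b).
\]

We claim that $z=z^{\lambda,t}$ satisfies $z\le\theta^l$ coordinatewise for exactly one label $l$, namely $i$ if $t\le\tau_\lambda$ and $j$ if $t>\tau_\lambda$. There are three cases.
\begin{itemize}
\item Let $l=i$. The inequality $z_b\le\theta^i_b$ is clear for $b\notin\{c,c'\}$. It holds for $b=c'$ because $\rho_{c'}(j)<\rho_{c'}(i)$. For $b=c$ it reads $t\le\tau_\lambda$.
\item Let $l=j$. Symmetrically, the only inequality that can fail is the one for $b=c'$. It reads $\ell+1-t\le\ell-\tau_\lambda$, that is, $t>\tau_\lambda$.
\item Let $l\notin\{i,j\}$. By (L2) there is $b$ with $\rho_b(l)<\min\{\rho_b(i),\rho_b(j)\}$. Since offsets are at most $\ell$, we get $\theta^l_b<z_b$.
\end{itemize}
This proves the claim. It also shows that the vectors $z^{\lambda,t}$ are distinct, because their labels are different functions of $\tau$.

Fix $R>(1+\gamma)m$. Let $X$ consist of the $\beta\ell\le n$ points $(R^{z_1},\ldots,R^{z_m})$, where $z$ ranges over the vectors $z^{\lambda,t}$. Let $h_\tau$ give each point the unique label found above. For each label $l$ consider the linear functional
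\[
f_l(x)=\sum_{b=1}^m R^{-\theta^l_b}\,x_b .
\]
On $C_l$ every term lies in $(0,1]$, so $0<f_l\le m$. At any other point of $X$, all terms are positive and one is at least $R$. With $d_l(x,y)=|f_l(x-y)|$ we obtain, for distinct nonempty classes $C_l$ and $C_{l'}$,
\[
d_l(\conv C_l,\conv C_{l'})\ge R-m>\gamma m\ge\gamma\,\phi_{d_l}(C_l).
\]
So every $h_\tau$ has strong convex hull margin $\gamma$. Different choices of $\tau$ give different classifiers, and there are $(\ell+1)^\beta\ge(n/\beta)^\beta$ choices. This completes the proof of Theorem~\ref{thm:count}.

\medskip\noindent\textbf{Query bounds.}
For Theorem~\ref{thm:eq}, let $p=\lfloor\log_2(\ell+1)\rfloor$. The adversary keeps, for each link, an interval of possible cuts whose initial size is $2^p$. Given a query, it picks a link whose interval is not a singleton, and the point of that link that splits the interval in half. At least one of the two possible labels of this point differs from the proposed one. The adversary returns the point with that label, which halves one interval and leaves the others unchanged. This forces $\beta p=\beta\log_2n-\scO(1)$ queries.

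For Theorem~\ref{thm:label}(a), draw $\tau$ uniformly at random. A \lab\ query has at most two possible answers. Consider a query $\seed(U,l)$. By (L3), label $l$ takes part in at most $m$ links. On each of them, $C_l$ is either a prefix for all $\tau$ or a suffix for all $\tau$. On each such link that meets $U$, call the first point of $U$ a \emph{candidate} in the prefix case, and the last point of $U$ in the suffix case. Then $U$ meets $C_l$ if and only if some candidate lies in $C_l$. The oracle returns the first such candidate in a fixed order of the links, or \nil. So a \seed\ query has at most $m+1$ possible answers.

Fix the random choices of the algorithm. It becomes a decision tree in which distinct targets reach distinct leaves. Let $\kappa(\tau)=Q_{\lab}+\log_2(m+1)\,Q_{\seed}$ be its cost on $h_\tau$. A walk from the root that picks a uniformly random child at each step reaches the leaf of $h_\tau$ with probability at least $2^{-\kappa(\tau)}$. Hence $\sum_\tau2^{-\kappa(\tau)}\le1$, and Jensen's inequality gives
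\[
\E_\tau[\kappa(\tau)]\ge\log_2\big((\ell+1)^\beta\big)\ge\beta\log_2\frac n\beta .
\]
Averaging over the random choices of the algorithm completes the proof.

\begin{thebibliography}{99}\small
\bibitem{AlonOnn} N.~Alon and S.~Onn. Separable partitions. \emph{Discrete Applied Mathematics}, 91:39--51, 1999.
\bibitem{ARS} R.~P. Anstee, L.~R\'onyai, and A.~Sali. Shattering news. \emph{Graphs and Combinatorics}, 18:59--73, 2002.
\bibitem{AK} B.~Awerbuch and R.~Kleinberg. Online linear optimization and adaptive routing. \emph{Journal of Computer and System Sciences}, 74:97--114, 2008.
\bibitem{BEHW} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{Journal of the ACM}, 36:929--965, 1989.
\bibitem{BCLP21} M.~Bressan, N.~Cesa-Bianchi, S.~Lattanzi, and A.~Paudice. On margin-based cluster recovery with oracle queries. In \emph{NeurIPS}, 2021. arXiv:2106.04913.
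\bibitem{BCLP24} M.~Bressan, N.~Cesa-Bianchi, S.~Lattanzi, and A.~Paudice. Margin-based active learning of classifiers. \emph{Journal of Machine Learning Research}, 25(127):1--45, 2024.
\bibitem{BCLPT} M.~Bressan, N.~Cesa-Bianchi, S.~Lattanzi, A.~Paudice, and M.~Thiessen. Active learning of classifiers with label and seed queries. In \emph{NeurIPS}, 2022. arXiv:2209.03996.
\bibitem{Cover} T.~M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. \emph{IEEE Transactions on Electronic Computers}, EC-14:326--334, 1965.
\bibitem{FS} Z.~F\"uredi and A.~Sali. Optimal multivalued shattering. arXiv:1109.1748, 2011.
\bibitem{HY} S.~Hanneke and L.~Yang. Minimax analysis of active learning. \emph{Journal of Machine Learning Research}, 16:3487--3602, 2015.
\bibitem{HL} D.~Haussler and P.~M. Long. A generalization of Sauer's lemma. \emph{Journal of Combinatorial Theory, Series A}, 71:219--240, 1995.
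\bibitem{HW} D.~Haussler and E.~Welzl. $\epsilon$-nets and simplex range queries. \emph{Discrete \& Computational Geometry}, 2:127--151, 1987.
\bibitem{KMT} V.~Kontonis, M.~Ma, and C.~Tzamos. Active learning with simple questions. In \emph{COLT}, 2024. arXiv:2405.07937.
\bibitem{Littlestone} N.~Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning}, 2:285--318, 1988.
\bibitem{Megiddo} N.~Megiddo. Linear programming in linear time when the dimension is fixed. \emph{Journal of the ACM}, 31:114--127, 1984.
\bibitem{Schnyder} W.~Schnyder. Planar graphs and poset dimension. \emph{Order}, 5:323--343, 1989.
\bibitem{Seidel} R.~Seidel. The upper bound theorem for polytopes: An easy proof of its asymptotic version. \emph{Computational Geometry}, 5:115--116, 1995.
\bibitem{ZRL} J.~Zhou, H.~Rong, and C.~Lin. When membership queries match the cost of coding. Preprint, arXiv:2612.49698.
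\end{thebibliography}

\appendix
\section{Appendix for Section~\ref{sec:ub}}

\subsection{Small certificates and the star number}\label{apx:core}
Let $q=\lceil m/\gamma\rceil^m$.

\begin{lemma}\label{lem:core}
Every finite nonempty $Z\subset\R^m$ has a subset $Z_0$ of at most $2m+q$ points, and a cover by at most $q$ boxes, with the following property. Any $\gamma$-closed classifier that gives label $i$ to all of $Z_0$ gives label $i$ to every point of its domain in these boxes.
\end{lemma}
\begin{proof}
Take a spanner $v_1,\ldots,v_s$ of $Z-Z$. In the corresponding coordinates on the affine hull of $Z$, each coordinate varies by at most $1$ over $Z$. Cut the range of each coordinate into at most $\lceil m/\gamma\rceil$ closed intervals of length at most $\gamma/m$. Keep the resulting boxes that meet $Z$.

Let $Z_0$ contain one point of $Z$ from each kept box and, for each $j$, two points of $Z$ whose difference is $v_j$. Every kept box meets $Z_0$ and is fine for $Z_0$. The claim follows from Lemma~\ref{lem:fine}.
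\end{proof}

To bound the star number, let $x_1,\ldots,x_s$ and $h_0,\ldots,h_s$ be as in its definition, with all $h_j$ binary and $\gamma$-closed. Apply Lemma~\ref{lem:core} to each nonempty class of $h_0$ on $\{x_1,\ldots,x_s\}$. If $s>2(2m+q)$, some $x_j$ lies in none of the resulting sets $Z_0$. Then $h_j$ agrees with $h_0$ on these sets, and hence at $x_j$, a contradiction. So $s\le4m+2q$.

\subsection{Proof of Lemma~\ref{lem:net}}\label{apx:net}
We use the $\epsilon$-net theorem~\cite{HW,BEHW}: if a family $\mathcal R$ has VC dimension $d\ge1$, then every finite set $X$ has a subset of size $\scO(d\epsilon^{-1}\ln(2/\epsilon))$ that meets each member of $\mathcal R$ containing more than $\epsilon|X|$ points of $X$.

Let $\mathcal R$ consist of the complements of unions of at most $kq$ boxes. A box is an intersection of $2m$ halfspaces, so $\mathcal R$ has at most $(u+1)^{\scO(m^2kq)}$ traces on any $u$ points. Its VC dimension is therefore $\scO(m^2kq\log(mkq))$, which is bounded. Let $Y$ be an $\epsilon$-net of $X$ for $\mathcal R$, together with one point from each cell. Then $|Y|\le A_1\epsilon^{-1}\ln(2/\epsilon)$ for a bounded $A_1$.

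Given $g:Y\to[k]$, apply Lemma~\ref{lem:core} to each nonempty $Y_i$. This gives at most $kq$ boxes that cover $Y$. Every admissible extension of $g$ gives label $i$ to all points of $X$ in the boxes obtained from $Y_i$. The complement of the union of all the boxes belongs to $\mathcal R$ and avoids $Y$. It therefore contains at most $\epsilon n$ points of $X$. \qed

\subsection{Proof of Lemma~\ref{lem:sig}}\label{apx:sig}
We use induction on $|X|$. If $X=\emptyset$, there is one classifier and one signature, the empty one. Otherwise let $x^*$ be the last point of $X$, and let $\scH'$ be the set of restrictions of $\scH$ to $X\setminus\{x^*\}$. For each set $p$ of two labels, let $\scH^p\subseteq\scH'$ consist of the restrictions that extend to members of $\scH$ with both labels of $p$ at $x^*$. A restriction with $u\ge1$ extensions belongs to $\binom u2$ of these sets, and $u\le1+\binom u2$. Hence
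\begin{equation}\label{eq:split}
|\scH|\le|\scH'|+\sum_p|\scH^p| .
\end{equation}

Every signature of $\scH'$ is a signature of $\scH$, because its witnesses extend to members of $\scH$ and $x^*$ precedes no point.

Now let $(S,\pi)$ be a signature of a nonempty $\scH^p$. Add $x^*$ to $S$ and set $\pi(x^*)=p$. We check that the result is a signature of $\scH$. For $x\in S$, take the two witnesses in $\scH^p$ and extend both by the prescribed label $\sigma(x^*)\in p$. For $x=x^*$, take a member of $\scH^p$ that equals $\sigma$ on $S$, and extend it by each of the two labels of $p$. In both cases conditions (i)--(iii) hold.

The signatures obtained in these ways are all distinct. Those from $\scH'$ omit $x^*$, while those from $\scH^p$ contain it and have $\pi(x^*)=p$. By the induction hypothesis their number is at least the right-hand side of~\eqref{eq:split}. \qed

\section{Appendix for Section~\ref{sec:lb}}

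\subsection{One-sided margin}\label{apx:oneside}
Suppose that $k=2$ and only $C_1$ is required to satisfy the condition of Definition~\ref{def:margin}. The two classes are linearly separable, so there are $\scO(n^m)$ classifiers~\cite{Cover}.

For a matching construction, let $u_1,\ldots,u_m$ be the standard basis, let $\ell=\lfloor n/m\rfloor$, and fix $R>1+\gamma$. Take $X=\{R^tu_c:c\in[m],\ t\in[\ell]\}$. For $\tau\in\{0,\ldots,\ell\}^m$ let $C_1=\{R^tu_c\in X:t\le\tau_c\}$. The functional $x\mapsto\sum_cR^{-\tau_c}x_c$ takes values in $(0,1]$ on $C_1$, and is at least $R$ on $X\setminus C_1$. So $C_1$ has strong convex hull margin $\gamma$. This gives $(\ell+1)^m\ge(n/m)^m$ classifiers.

\end{document}
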